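\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\At}{\tilde{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Derivation of the Gradient Descent Form\\ of the Lift and Projection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bloor Riley, Webb and Baker (arXiv:2504.07809) identified the Lift and Projection method for the symmetric least squares inverse eigenvalue problem as a Riemannian gradient descent. By a separate Hessian calculation they bounded the decrease of the objective in one step. We obtain both results from one observation: the current iterate maximises the objective minus half the squared distance to the next iterate. As in their theorems, the basis matrices are linearly independent and the eigenvalues are matched optimally. The identification holds wherever the objective has a gradient. The descent bound holds at every iterate, with the usual eigenvector formula standing in for the gradient where none exists. The proof is a self-contained instance of distance majorisation, and it differentiates no eigenvalues or eigenvectors.
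\end{abstract}

\section{Introduction}\label{sec:intro}

Fix real symmetric $n\times n$ matrices $A_0,\dots,A_\ell$, with $A_1,\dots,A_\ell$ linearly independent. For $x\in\R^\ell$ put
\[
A(x)=A_0+\At(x),\qquad \At(x)=\sum_{j=1}^{\ell}x_jA_j,
\]
and list the eigenvalues of $A(x)$ as $\lambda_1(x)\le\dots\le\lambda_n(x)$.

\begin{problem}[Least Squares Inverse Eigenvalue Problem \cite{CC}]
For targets $\lambda_1^*\le\dots\le\lambda_m^*$ with $m\le n$, minimise over $x\in\R^\ell$ the function
\[
F(x)=\min_{\rho\in S_n}F(x,\rho),\qquad\text{where}\qquad
F(x,\rho)=\frac12\sum_{i=1}^m\bigl(\lambda_{\rho_i}(x)-\lambda_i^*\bigr)^2 .
\]
\end{problem}

Call $\rho$ \emph{optimal} at $x$ if $F(x,\rho)=F(x)$. Given such a $\rho$, choose orthonormal vectors $q_1,\dots,q_n$ with $A(x)q_i=\lambda_{\rho_i}(x)q_i$, and set
\begin{equation}\label{eq:d}
r_i=\lambda_{\rho_i}(x)-\lambda_i^*,\qquad (J_r)_{ij}=q_i^TA_jq_i,\qquad d=J_r^Tr
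\qquad(i\le m,\ j\le\ell).
\end{equation}
Symmetric matrices carry the Frobenius inner product $\langle X,Y\rangle=\Tr(XY)$ and its norm $\|\cdot\|_F$. The differential of $A$ is $\At$, so the metric that $A$ induces on $\R^\ell$ is
\[
g(u,v)=\langle\At(u),\At(v)\rangle=u^TBv,\qquad B_{ij}=\langle A_i,A_j\rangle .
\]
It is positive definite by linear independence. We write $\|\cdot\|_g$ for its norm and $\nabla_g$ for the gradient it defines.

Chen and Chu's Lift and Projection (LP) method \cite{CC} is recalled in Algorithm~\ref{alg:LP}. Our purpose is to give a short proof of the following theorem of Bloor Riley, Webb and Baker. Here $d^k$ is the vector \eqref{eq:d} formed from the choices made at $x^k$.

\begin{theorem}[{\cite[Theorems 1.1 and 2.2]{BWB}}]\label{thm:equiv}
For every $k\ge0$ the LP iterates satisfy $x^{k+1}=x^k-B^{-1}d^k$. If $F$ is differentiable at $x^k$, then $d^k=\nabla F(x^k)$ and
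\[
x^{k+1}=x^k-\nabla_gF(x^k).
\]
Thus LP coincides with unit-step Riemannian gradient descent on $(\R^\ell,g)$ wherever the latter is defined.
\end{theorem}

The same argument gives their descent bound.

\begin{theorem}[{\cite[Theorem 1.2]{BWB}}]\label{thm:descent}
For every $k\ge0$, whether or not $F$ is differentiable at $x^k$, the LP iterates satisfy
\[
F(x^{k+1})\le F(x^k)-\tfrac12(d^k)^TB^{-1}d^k .
\]
In particular $F(x^{k+1})<F(x^k)$ whenever $d^k\ne0$.
\end{theorem}

In \cite{BWB} the vector $d^k$ is written $\nabla F(x^k)$ throughout, on the strength of the Hellmann--Feynman formula. The first theorem is proved there by expanding the normal equations entry by entry and applying a lemma on gradients under immersions. The second uses the second derivatives of the eigenvalues, a comparison of the Hessian of $F$ with $B$, and Taylor's theorem. We replace both arguments with Lemma~\ref{lem:key}, which says that
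\begin{equation}\label{eq:idea}
x^k\quad\text{maximises}\quad y\mapsto F(y)-\tfrac12\|y-x^{k+1}\|_g^2 .
\end{equation}
Differentiating at $y=x^k$ gives the gradient step (Section~\ref{sec:RGD}), and evaluating at $y=x^{k+1}$ gives the descent bound (Section~\ref{sec:conv}). Section~\ref{sec:scope} examines the hypotheses and is not needed for either proof.

The ingredients are known. Chen and Chu \cite{CC} showed that the problem is equivalent to minimising a distance between matrices, and that LP never increases this distance. Bounding the distance to a set by the distance to the latest projection is the \emph{distance majorisation} of Chi, Zhou and Lange \cite{CZL}. Keys, Zhou and Lange \cite{KZL} derive gradient steps and sufficient decrease from it, and L\'eger and Aubin-Frankowski \cite{LA} relate alternating minimisation to gradient descent for general costs. Drusvyatskiy and Kempton \cite{DK} obtain the first-order calculus of spectral functions from the inequality in Lemma~\ref{lem:HW}. Ito and Louren\c{c}o \cite{IL} treat inverse eigenvalue problems by projected gradient steps, with the roles of the two constraint sets reversed. Our contribution is to reduce the theorems of \cite{BWB} to \eqref{eq:idea} and to prove it directly, without the general results on spectral sets or on derivatives of distance functions.

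\begin{algorithm}[ht]
\caption{Lift and Projection \cite{CC}, with the stopping test omitted}\label{alg:LP}
\begin{algorithmic}
\State \textbf{given} $x^0\in\R^\ell$
\For{$k=0,1,2,\dots$}
\State Choose any optimal $\rho$ at $x^k$, and any corresponding $q_1,\dots,q_n$
\State Lift: $Z^k=\sum_{i\le m}\lambda_i^*\,q_iq_i^T+\sum_{i>m}\lambda_{\rho_i}(x^k)\,q_iq_i^T$
\State Project: $x^{k+1}=\arg\min_{y}\|A(y)-Z^k\|_F$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Lift and Projection}\label{sec:LP}

From now on we consider a single step, and write $x$, $Z$, $x^+$ for $x^k$, $Z^k$, $x^{k+1}$.

\subsection{Lift}

By construction $Z$ has $\lambda_1^*,\dots,\lambda_m^*$ among its eigenvalues, counted with multiplicity, and
\begin{equation}\label{eq:lift}
A(x)-Z=\sum_{i=1}^m r_i\,q_iq_i^T .
\end{equation}
To compare $Z$ with other members of the family we use the symmetric case of the Hoffman--Wielandt inequality \cite{HW}. For completeness we include the folklore proof by summation by parts.

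\begin{lemma}\label{lem:HW}
If symmetric matrices $X$ and $Y$ have eigenvalues $\alpha_1\le\dots\le\alpha_n$ and $\beta_1\le\dots\le\beta_n$, then $\sum_s(\alpha_s-\beta_s)^2\le\|X-Y\|_F^2$.
\end{lemma}

\begin{proof}
Adding the same multiple of $I$ to $X$ and $Y$ changes neither side. So, with $\alpha_0=\beta_0=0$, we may assume that all $a_i=\alpha_i-\alpha_{i-1}$ and $b_i=\beta_i-\beta_{i-1}$ are nonnegative. Then $X=\sum_ia_iP_i$ and $Y=\sum_ib_iR_i$, where $P_i$ and $R_i$ project orthogonally onto the span of vectors $i,\dots,n$ of an ordered orthonormal eigenbasis of $X$ and of $Y$ respectively. The trace of a product of two orthogonal projectors is at most the rank of either, so
\[
\langle X,Y\rangle\le\sum_{i,j}a_ib_j\bigl(n+1-\max(i,j)\bigr)
=\sum_{s=1}^n\ \sum_{i,j\le s}a_ib_j=\sum_{s=1}^n\alpha_s\beta_s .
\]
Now expand $\|X-Y\|_F^2=\sum_s\alpha_s^2-2\langle X,Y\rangle+\sum_s\beta_s^2$.
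\end{proof}

\subsection{Projection}

The matrix $A(x^+)$ is the orthogonal projection of $Z$ onto the affine space $A(\R^\ell)$, so
\begin{equation}\label{eq:orth}
\langle A(x^+)-Z,\At(v)\rangle=0\qquad\text{for all }v\in\R^\ell .
\end{equation}
Combining the two halves of the step gives \eqref{eq:idea}.

\begin{lemma}\label{lem:key}
For all $y\in\R^\ell$,
\begin{equation}\label{eq:key}
F(y)-\tfrac12\|y-x^+\|_g^2\ \le\ F(x)-\tfrac12\|x-x^+\|_g^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\sigma\in S_n$ so that $\lambda_i^*$ is the $\sigma_i$th smallest eigenvalue of $Z$ for each $i\le m$. Apply Lemma~\ref{lem:HW} to $A(y)$ and $Z$, and keep only the terms $s=\sigma_1,\dots,\sigma_m$. This gives
\begin{equation}\label{eq:chain}
F(y)\le F(y,\sigma)\le\tfrac12\|A(y)-Z\|_F^2=\tfrac12\|y-x^+\|_g^2+\tfrac12\|A(x^+)-Z\|_F^2,
\end{equation}
where the last step is Pythagoras' theorem, by \eqref{eq:orth}. Equality holds throughout at $y=x$, since \eqref{eq:lift} gives $\frac12\|A(x)-Z\|_F^2=\frac12\sum_ir_i^2=F(x)$. The final term of \eqref{eq:chain} does not depend on $y$, so \eqref{eq:key} follows.
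\end{proof}

\section{Riemannian Gradient Descent}\label{sec:RGD}

If $F$ is differentiable at $x$, its Riemannian gradient $\nabla_gF(x)$ is the unique vector with $g(\nabla_gF(x),v)=DF(x)[v]$ for all $v$; see \cite{Bou}.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Suppose that $F$ is differentiable at $x$. The left side of \eqref{eq:key} is largest at $y=x$, so its derivative vanishes there:
\begin{equation}\label{eq:fermat}
DF(x)[v]=g(x-x^+,v)\qquad\text{for all }v.
\end{equation}
This says that $x^+=x-\nabla_gF(x)$.

The coordinate form needs no differentiability. By \eqref{eq:orth} and then \eqref{eq:lift},
\begin{equation}\label{eq:coord}
g(x-x^+,v)=\langle A(x)-A(x^+),\At(v)\rangle=\langle A(x)-Z,\At(v)\rangle
=\sum_{i=1}^mr_i\,q_i^T\At(v)q_i=d^Tv .
\end{equation}
Hence $x^+=x-B^{-1}d$, and $\nabla F(x)=d$ whenever \eqref{eq:fermat} applies.
\end{proof}

If the formula $\nabla F=J_r^Tr$ is taken as given, as it is in \cite{BWB}, then the single line \eqref{eq:coord} is already a full proof of the equivalence, and neither lemma is needed. That line also holds for permutations that are not optimal.

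\section{Global Convergence}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Putting $y=x^+$ in \eqref{eq:key} gives $F(x^+)\le F(x)-\frac12\|x-x^+\|_g^2$. Since $x-x^+=B^{-1}d$, we have $\|x-x^+\|_g^2=d^TB^{-1}d$.
\end{proof}

In effect this is the monotonicity argument of Chen and Chu \cite[Theorem 4.1]{CC} with the Pythagorean term kept. It needs no smoothness of $F$ between $x$ and $x^+$, so eigenvalues may cross and the optimal permutation may change during the step.

Summing over $k$ gives $\sum_k(d^k)^TB^{-1}d^k\le2F(x^0)$, so $d^k\to0$ from every starting point. We do not claim that the iterates themselves converge. Other step lengths are handled in the same way; the case $t=2$ below is the doubled method of \cite[Corollary 4.2]{BWB}.

\begin{corollary}
For $0\le t\le2$ we have $F(x-tB^{-1}d)\le F(x)-\frac12t(2-t)\,d^TB^{-1}d$.
\end{corollary}

\begin{proof}
Put $y=x-tB^{-1}d$ in \eqref{eq:key}, so that $y-x^+=(1-t)B^{-1}d$.
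\end{proof}

\section{Hypotheses and Examples}\label{sec:scope}

\subsection{Differentiability}

The differentiability assumption in Theorem~\ref{thm:equiv} excludes only those points at which the LP step is itself ambiguous. This is an analogue of a standard fact about distance functions; see \cite{KZL}.

\begin{proposition}
$F$ is differentiable at $x$ if and only if every choice of optimal permutation and eigenvectors at $x$ gives the same $x^+$.
\end{proposition}

\begin{proof}
Necessity follows from Theorem~\ref{thm:equiv}. For sufficiency, let $y=x+h$ and let $y^+$ be the result of any LP step from $y$. Applying Lemma~\ref{lem:key} to the steps from $y$ and from $x$, and expanding the squares, gives
\[
-g(y^+-x^+,h)\ \le\ F(y)-F(x)-g(x-x^+,h)-\tfrac12\|h\|_g^2\ \le\ 0 .
\]
It therefore suffices to show that $y^+\to x^+$ as $y\to x$. Any sequence of points $y\to x$ has a subsequence along which the chosen permutation is constant and the chosen eigenbases converge. Eigenvalues are continuous by Lemma~\ref{lem:HW}, so the limit is a permitted choice at $x$. By \eqref{eq:coord}, $y^+\to x^+$ along this subsequence, as required.
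\end{proof}

In particular $F$ is differentiable wherever the optimal indices $\rho_1,\dots,\rho_m$ are unique and the eigenvalues they select are simple.

\begin{example}
Let $A(x)=\diag(x-1,x+1)$, $m=1$ and $\lambda_1^*=0$. Then $B=2$, and $F(x)=\frac12(|x|-1)^2$ has no gradient at $0$. The two optimal permutations there give $d=\mp1$ and $x^+=\pm\frac12$. For either choice Theorem~\ref{thm:descent} reads $\frac18\le\frac12-\frac14$.
\end{example}

\subsection{Fixed Permutations}

One may also hold $\rho$ fixed during a step and work with $F(\cdot,\rho)$. Abbreviate $\lambda_s=\lambda_s(x)$, and let $\mu$ be the list $(\lambda_1,\dots,\lambda_n)$ with entry $\rho_i$ replaced by $\lambda_i^*$ for each $i\le m$. If $\mu$ is nondecreasing, we may take $\sigma=\rho$ in \eqref{eq:chain}. The proofs of Lemma~\ref{lem:key} and of both theorems then apply to that step with $F(\cdot,\rho)$ in place of $F$, whether or not $\rho$ is optimal. This covers two cases.

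The first is that $\rho$ is optimal and $\lambda_{\rho_1},\dots,\lambda_{\rho_m}$ are simple. Suppose that $i<j$ and $\mu_i>\mu_j$. One of these two entries was replaced, so $\lambda_i<\lambda_j$. Exchanging $\mu_i$ and $\mu_j$ then lowers $\sum_s(\lambda_s-\mu_s)^2=2F(x)$ by $2(\lambda_j-\lambda_i)(\mu_i-\mu_j)>0$. This contradicts the definition of $F(x)$, because the new list still contains all the targets.

The second is that $\rho$ is the identity, as in the variant \emph{RGD LP Min} of \cite{BWB}, and either $m=n$ or $\lambda_m^*\le\lambda_{m+1}(x)$. Without some such condition that variant need not descend.

\begin{example}
Let $A(x)=\left(\begin{smallmatrix}x&1\\1&-x\end{smallmatrix}\right)$, $m=1$ and $\lambda_1^*=5$, and use the identity permutation, which is not optimal. Then $B=2$, and $F(x,\mathrm{id})=\frac12\bigl(5+\sqrt{1+x^2}\bigr)^2$ increases with $|x|$. At $x=\frac34$ we find $r=-\frac{25}4$ and $J_r=-\frac35$. Hence $x^+=-\frac98$ and $F(x^+,\mathrm{id})>F(x,\mathrm{id})$.
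\end{example}

\section{Conclusion}

With an optimal permutation, the lift produces a quadratic that lies above $F$ and touches it at the current iterate, and the projection minimises this quadratic. Its Hessian is the matrix $B$ of the induced metric. This accounts both for the Riemannian gradient step, wherever $F$ is differentiable, and for the size of the guaranteed decrease.

\end{document}
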